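\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\define}{\triangleq}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tb}{\bar\theta}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Rmk}{Remark}

\begin{document}

\title{Maximal Variances of Spearman's Rho and Kendall's Tau, and the Contaminated Normal Limit That Attains Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the variances of Spearman's rho (SR) and Kendall's tau (KT) can be in i.i.d.\ samples from a population with continuous margins. Among all such populations with a given population coefficient $\rho_S$, the maximum of the asymptotic variance of SR is
\[
9(1+|\rho_S|)^2\left[\left(\frac{2}{1+|\rho_S|}\right)^{1/3}-1\right].
\]
For KT and for the unbiased version of SR, the exact maximum is found at every sample size $n\ge3$, and all maximizing populations are identified for $n\ge5$. The maxima are attained by a limit of the bivariate contaminated normal model, so no population is worse for either coefficient than the worst cases of that model. These results follow from a sharp form of Hoeffding's variance inequality, proved here for all bounded $U$-statistics of degree two or three. As consequences we obtain the asymptotic minimax risks for estimating the two population coefficients, and the largest asymptotic levels of the usual tests when the population coefficient vanishes. At the nominal level of $5\%$, the latter are $20.0\%$ for SR and $31.0\%$ for KT.
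\end{abstract}

\begin{IEEEkeywords}
Contaminated normal model, Kendall's tau (KT), least favorable distribution, minimax risk, Spearman's rho (SR), $U$-statistic.
\end{IEEEkeywords}

\section{Introduction}

Spearman's rho (SR) and Kendall's tau (KT) are used when a parametric model for the data cannot be trusted. Yet most explicit knowledge of their accuracy comes from parametric models. Xu, Hou, Hung and Zou~\cite{xu} gave exact formulae for the variance of SR, and for its covariance with KT, in normal samples. They also derived the expectations of both coefficients under a small fraction of impulsive normal contamination, and compared the mean square errors in that model by simulation. Molzon and Pinelis~\cite{mp} proved that KT is asymptotically at least as efficient as SR in the normal model.

A user who does not know the population is left with three questions:
\begin{enumerate}
\item How large can the variances of SR and KT be?
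\item Which populations are the worst, and does the contaminated normal model capture them?
\item How do the two coefficients compare in the worst case?
\end{enumerate}

The classical answer to the first question is the bound $2(1-\tau^2)/n$ of Daniels and Kendall~\cite{dk} for KT, together with its large-sample counterpart $3(1-\rho_S^2)/n$ for SR~\cite{kg}. Both follow from Hoeffding's inequality for the variance of a $U$-statistic~\cite{hoeffding}, and neither is sharp. Koike and Hofert~\cite{kh} studied worst-case variances of concordance estimators built from known margins, which differ from the rank statistics already at first order. To our knowledge, the sharp bound for SR has not been found before, even at $\rho_S=0$.

This paper answers the three questions. First, we find the largest variance of a bounded $U$-statistic of degree three with a given mean, at every sample size. Second, we show that the unbiased version of SR attains this bound, and for $n\ge5$ we describe all the populations at which it does. Third, we show that such populations arise as limits of the contaminated normal model. Finally, we derive the resulting asymptotic minimax risks, confidence sets and test levels. KT is treated in parallel throughout.

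Several related results deserve credit. The degree-two inequality, which governs KT, is the continuous form of the theorem of Ahlswede and Katona~\cite{ak} on sums of squared degrees in graphs; we only reprove it. Degree three requires two inequalities. The one that controls the $O(n^{-2})$ part of the variance is the continuous Kleitman--West problem for triples, studied by Harper~\cite{harper}. We give a self-contained proof and claim no priority for its statement. The main new inequality controls the leading term, and corresponds to sums of squared vertex degrees in $3$-uniform hypergraphs. For that quantity Bey~\cite{bey} proved the analogue of Hoeffding's bound, and its maximization arises in the work of Gruslys, Letzter and Morrison~\cite{glm}. A dual problem, that of mean--variance bounds on the expected positive part of an independent sum, was considered by Li and Prokhorov~\cite{lp}; see Remark~\ref{rmk:dual}. Our proofs use the shifting technique~\cite{frankl} and first-order variations of vertex and edge weights, a device familiar from extremal graph theory~\cite{razborov}.

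Section~\ref{sec:def} fixes the definitions. Section~\ref{sec:aux} collects five lemmas on bounded kernels, from which the main theorems are deduced in Section~\ref{sec:main}. Section~\ref{sec:inf} treats estimation and testing, Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Basic Definitions and General Properties}\label{sec:def}

\subsection{Definitions}

Let $W_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d.\ with law $P$. By a \emph{population} we always mean a law with continuous margins. Two observations are \emph{concordant} if $(X_i-X_j)(Y_i-Y_j)>0$, and \emph{discordant} otherwise. We write $\mean$ and $\var$ for mean and variance. KT, SR and the unbiased version of SR are
\begin{align*}
r_K&\define\frac1{n(n-1)}\sum_{i\ne j}\sgn(X_i-X_j)\,\sgn(Y_i-Y_j),\\
r_S&\define\frac3{n(n^2-1)}\sum_{i,j,k}\sgn(X_i-X_j)\,\sgn(Y_i-Y_k),\\
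\tilde r_S&\define\frac3{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}\sgn(X_i-X_j)\,\sgn(Y_i-Y_k).
\end{align*}
Since $\frac12\sum_j\sgn(X_i-X_j)$ is the centered rank of $X_i$, the statistic $r_S$ is the ordinary correlation of the ranks. Separating the terms with $j=k$ gives
\begin{equation}\label{eq:mix}
r_S=\frac{(n-2)\tilde r_S+3r_K}{n+1}.
\end{equation}
The population coefficients are $\tau\define\mean(r_K)$ and $\rho_S\define\mean(\tilde r_S)$.

\subsection{Representation as $U$-Statistics}

A \emph{kernel} of degree $m$ is a pair $(P,h)$, where $P$ is a probability measure on an arbitrary measurable space and $h$ is a symmetric measurable function of $m$ points with values in $[0,1]$. For i.i.d.\ $W_i\sim P$, put
\[
\theta\define\mean h(W_1,\dots,W_m),\qquad \tb\define1-\theta,
\]
\[
h_j(\omega_1,\dots,\omega_j)\define\mean h(\omega_1,\dots,\omega_j,W_{j+1},\dots,W_m),\qquad \zeta_j\define\var(h_j).
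\]
Let $U_n$ be the average of $h$ over all $m$-subsets of the sample. Hoeffding~\cite{hoeffding} proved that
\begin{equation}\label{eq:hoeff}
\var(U_n)=\binom nm^{-1}\sum_{j=1}^m\binom mj\binom{n-m}{m-j}\zeta_j,\qquad \zeta_j\le\frac jm\theta\tb,
\end{equation}
and that $\sqrt n(U_n-\theta)$ converges in law to $\mathcal N(0,m^2\zeta_1)$.

Let $h_K$ be the indicator that two observations are concordant. Let $h_S$ be the indicator that at least two of the three pairs in a triple are concordant. Then $(1+r_K)/2$ is the $U$-statistic of $h_K$. Inspection of the six rank patterns of a triple shows that $(1+\tilde r_S)/2$ is the $U$-statistic of $h_S$. By (\ref{eq:mix}), $(1+r_S)/2$ is also a $U$-statistic of degree three, with a $[0,1]$-valued kernel that depends on $n$. Moreover $|r_S-\tilde r_S|\le6/(n+1)$. Hence $\sqrt n(r_S-\rho_S)$ and $\sqrt n(r_K-\tau)$ are asymptotically centered normal, with variances
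\[
\sigma_S^2\define36\,\zeta_1(h_S),\qquad \sigma_K^2\define16\,\zeta_1(h_K).
\]

\subsection{Polarized and Contaminated Normal Populations}

We call a population \emph{polarized with weight $x$} if there is a set $B$ of probability $x$ such that, almost surely, two observations are concordant if and only if both lie in $B$. In that case $h_K$ and $h_S$ are the indicators of $B^2$ and $B^3$, so
\[
\tau=2x^2-1,\qquad \rho_S=2x^3-1.
\]
An example is
\begin{equation}\label{eq:example}
P_x\define xP^{+}+(1-x)P^{-},
\end{equation}
where $P^{+}$ is uniform on $\{(u,u):|u|\le1\}$ and $P^{-}$ is uniform on $\{(u,-u):1<|u|\le2\}$. The \emph{mirror image} of a population is the law of $(X,-Y)$.

Up to location and scale, the contaminated normal model of~\cite{xu} is
\begin{equation}\label{eq:cn}
(1-\epsilon)\,\mathcal N(0,0,1,1,\rho)+\epsilon\,\mathcal N(0,0,\lambda_X^2,\lambda_Y^2,\rho'),
\end{equation}
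where $0\le\epsilon\le1$, $|\rho|<1$, $|\rho'|<1$ and $\lambda_X,\lambda_Y\ge1$.

\section{Auxiliary Results on Bounded Kernels}\label{sec:aux}

Throughout this section, $(m,j)$ is one of $(2,1)$, $(3,1)$ and $(3,2)$. Put $q\define2-j/m\in(1,2)$ and
\[
V(\theta)\define\theta_*^{\,q}-\theta_*^2,\qquad \theta_*\define\max(\theta,\tb).
\]
The \emph{excess} of a kernel is $D(P,h)\define\zeta_j-V(\theta)$. It is unchanged when $h$ is replaced by $1-h$, and it vanishes if $\theta\in\{0,1\}$. A kernel is \emph{extremal} if $0<\theta<1$ and it maximizes the excess among all kernels of degree $m$. It is \emph{irreducible} if $0<h_1<1$ almost surely.

Our aim is to show that the excess is never positive. We shall see that a positive excess can be increased unless the kernel is irreducible, whereas an irreducible extremal kernel would have negative excess.

\subsection{Removal of Inactive Points}

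\begin{Lem}\label{lem:V}
We have $V(\theta)\ge(2^{j/m}-1)\theta\tb$. The ratio $[\theta^2+V(\theta)]/\theta^q$ is strictly decreasing on $(0,\frac12]$ and equals $1$ on $[\frac12,1]$.
\end{Lem}
\begin{IEEEproof}
For $\frac12\le\theta<1$,
\[
\frac{V(\theta)}{\theta\tb}=1-\frac{1-\theta^{q-1}}{1-\theta}.
\]
This is increasing because $\theta^{q-1}$ is concave, and it equals $2^{j/m}-1$ at $\theta=\frac12$. The first claim follows by symmetry.

On $(0,\frac12]$, the numerator of the ratio is $M(\theta)=2\theta-1+\tb^q$, and
\[
qM-\theta M'=q\tb^{q-1}-q+2(q-1)\theta.
\]
The right side is concave, vanishes at $0$, and equals $q2^{1-q}-1>0$ at $\frac12$. It is therefore positive on $(0,\frac12]$, so $M/\theta^q$ is strictly decreasing there. The claim on $[\frac12,1]$ is immediate.
\end{IEEEproof}

\begin{Lem}\label{lem:strip}
Suppose that $B\define\{h_1>0\}$ has probability $x\in(0,1)$, and let $P'\define P(\cdot\mid B)$. Then $(P',h)$ has mean $\theta'=\theta/x^m$, its function $h_1$ is positive almost surely, and
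\[
D(P,h)\le x^{2m-j}D(P',h).
\]
The inequality is strict if $\theta<\frac12$.
\end{Lem}
\begin{IEEEproof}
The function $h$ vanishes almost everywhere outside $B^m$. Passing to $P'$ therefore divides $\theta$ by $x^m$, divides $h_1$ by $x^{m-1}$, and divides $\mean(h_j^2)$ by $x^{2m-j}=(\theta/\theta')^q$. By Lemma~\ref{lem:V},
\[
\theta^2+V(\theta)\ge(\theta/\theta')^q\,[\theta'^2+V(\theta')],
\]
strictly if $\theta<\frac12$. Subtracting this from $\mean(h_j^2)$ gives the result.
\end{IEEEproof}

\subsection{Extremal Kernels}

A set $A\subseteq(0,1)^m$ is a \emph{down-set} if decreasing a coordinate of a point of $A$ always gives a point of $A$. A \emph{down-set kernel} is the indicator of a symmetric down-set, with $P$ uniform on $(0,1)$.

\begin{Lem}\label{lem:exist}
The supremum of the excess over all kernels is attained by a down-set kernel.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:exist}.
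\end{IEEEproof}

\begin{Lem}\label{lem:euler}
For an extremal kernel there is a real number $t$ such that the following statements hold almost everywhere.
\begin{enumerate}
\item Let $j=1$. Put $Z\define h_1-\theta$ and $e(\omega)\define\mean[h(\omega,W_2,\dots,W_m)Z(W_2)]$. Then $h=1$ where $\sum_iZ(\omega_i)>t$, $h=0$ where this sum is less than $t$, and
\begin{equation}\label{eq:euler1}
2(m-1)e=(2m-1)\zeta_1+2tZ-Z^2.
\end{equation}
\item Let $(m,j)=(3,2)$. Then $h=1$ where $\sum_{i<k}h_2(\omega_i,\omega_k)>t$, $h=0$ where this sum is less than $t$, and
\begin{equation}\label{eq:euler2}
\mean[h_2(\omega,W_1)^2]+\mean[h(\omega,W_1,W_2)h_2(W_1,W_2)]-th_1(\omega)=K,
\end{equation}
where $K\define2\mean(h_2^2)-t\theta$.
\end{enumerate}
The same statements hold for $1-h$, with $t$ replaced by $-t$ in the first case and by $3-t$ in the second.
\end{Lem}
\begin{IEEEproof}
See Appendix~\ref{app:euler}.
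\end{IEEEproof}

The next lemma is the core of the argument.

\begin{Lem}\label{lem:gap}
Suppose that a kernel is extremal and irreducible and, if $j=2$, that it is a down-set kernel. Then
\[
\frac{\zeta_j}{\theta\tb}\le
\begin{cases}
1/3,&(m,j)=(2,1),\\
0.259,&(m,j)=(3,1),\\
7/12,&(m,j)=(3,2).
\end{cases}
\]
In particular, its excess is negative.
\end{Lem}
\begin{IEEEproof}
The bounds are proved in Appendices~\ref{app:first} and~\ref{app:second}. The three values of $2^{j/m}-1$ are $0.4142\ldots$, $0.2599\ldots$ and $0.5874\ldots$, so the last claim follows from Lemma~\ref{lem:V}.
\end{IEEEproof}

\section{Main Results}\label{sec:main}

\subsection{The Sharp Variance Inequality for Degrees Two and Three}

\begin{Thm}\label{thm:kernel}
Let $(P,h)$ be a kernel of degree $m\in\{2,3\}$, and put $x\define\max(\theta,\tb)^{1/m}$. Then
\begin{equation}\label{eq:zeta}
\zeta_j\le x^{2m-j}-x^{2m},\qquad j=1,\dots,m,
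\end{equation}
and, for every $n\ge m$,
\begin{equation}\label{eq:varU}
\var(U_n)\le\sum_{j=1}^m\binom mj^2\binom nj^{-1}x^{2m-j}(1-x)^j.
\end{equation}
Equality holds throughout if $h$ or $1-h$ is almost everywhere the indicator of $B^m$ for a set $B$ of probability $x$. This condition is necessary for equality in (\ref{eq:zeta}) with $j=1$, and for equality in (\ref{eq:varU}) with $n\ge2m-1$.
\end{Thm}
\begin{IEEEproof}
For $j=m$, (\ref{eq:zeta}) reads $\zeta_m\le\theta\tb$, which is clear. Let $j<m$, and suppose that some kernel has positive excess. By Lemma~\ref{lem:exist} there is an extremal down-set kernel with positive excess. If $P(h_1=0)>0$, Lemma~\ref{lem:strip} produces a kernel with larger excess, which is impossible. The same argument applies to $1-h$. The kernel is thus irreducible, contrary to Lemma~\ref{lem:gap}. This proves (\ref{eq:zeta}).

The indicator of $B^m$ gives equality in (\ref{eq:zeta}) for all $j$ at once. By (\ref{eq:hoeff}) it therefore maximizes $\var(U_n)$. Expanding $\prod_i[x+(1_B(W_i)-x)]$ into orthogonal terms shows that its variance is the right side of (\ref{eq:varU}).

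Now suppose that equality holds in (\ref{eq:zeta}) with $j=1$. We may assume $0<\theta<1$. The kernel is extremal with zero excess, so it is not irreducible, by Lemma~\ref{lem:gap}. Replacing $h$ by $1-h$ if necessary, assume $P(h_1=0)>0$. Lemma~\ref{lem:strip} then shows that $\theta\ge\frac12$ and $D(P',h)=0$. In particular $\theta'>\frac12$.

If $\theta'<1$, then $(P',h)$ is also extremal and not irreducible. Its function $h_1$ is positive, so it equals $1$ with positive probability. The preceding argument, applied to $(P',1-h)$, gives $1-\theta'\ge\frac12$, a contradiction. Hence $\theta'=1$ and $h$ is the indicator of $B^m$. Finally, the coefficient of $\zeta_1$ in (\ref{eq:hoeff}) is positive when $n\ge2m-1$.
\end{IEEEproof}

\begin{Rmk}
Consider a $3$-uniform hypergraph with $N$ vertices, $\theta N^3/6$ edges and degrees $d_1,\dots,d_N$. Applied to its edge indicator, Theorem~\ref{thm:kernel} gives
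\[
\sum_{i=1}^Nd_i^2\le\frac{N^5}4\max\left\{\theta^{5/3},\;2\theta-1+(1-\theta)^{5/3}\right\}.
\]
At every fixed density this is asymptotically attained by a clique or by the complement of a clique. It is the asymptotic Ahlswede--Katona theorem for the vertex degrees of triple systems.
\end{Rmk}

\subsection{Maximal Variances of Spearman's rho and Kendall's tau}

For $\xi\in[-1,1]$, write $x_m(\xi)\define[(1+|\xi|)/2]^{1/m}$.

\begin{Thm}\label{thm:rank}
For every population with continuous margins and every $n\ge3$,
\begin{align}
\var(\tilde r_S)&\le\frac{36x^5(1-x)}n+\frac{72x^4(1-x)^2}{n(n-1)}+\frac{24x^3(1-x)^3}{n(n-1)(n-2)},&x&=x_3(\rho_S),\label{eq:SR}\\
\var(r_K)&\le\frac{16x^3(1-x)}n+\frac{8x^2(1-x)^2}{n(n-1)},&x&=x_2(\tau).\label{eq:KT}
\end{align}
The bound (\ref{eq:SR}) also holds for $r_S$, with $x=x_3(\mean r_S)$. The asymptotic variances satisfy
\begin{align}
\sigma_S^2&\le\Lambda_S(\rho_S)\define9(1+|\rho_S|)^2\left[\left(\frac2{1+|\rho_S|}\right)^{1/3}-1\right],\label{eq:SRa}\\
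\sigma_K^2&\le\Lambda_K(\tau)\define4(1+|\tau|)^2\left[\left(\frac2{1+|\tau|}\right)^{1/2}-1\right].\label{eq:KTa}
\end{align}
Equality holds in (\ref{eq:SR}) and (\ref{eq:SRa}) if the population or its mirror image is polarized with weight $x_3(\rho_S)$. It holds in (\ref{eq:KT}) and (\ref{eq:KTa}) under the same condition with weight $x_2(\tau)$. These conditions are necessary for equality in the asymptotic bounds, and for equality in the finite-sample bounds when $n\ge5$.
\end{Thm}
\begin{IEEEproof}
The inequalities follow by applying Theorem~\ref{thm:kernel} to the three kernels of Section~\ref{sec:def}. Taking the mirror image replaces $h_S$ and $h_K$ by $1-h_S$ and $1-h_K$. The equality statements then also follow from Theorem~\ref{thm:kernel}, once we show that the population is polarized whenever $h_S$ is the indicator of $B^3$.

Let $c(\omega)$ be the probability that an observation is concordant with $\omega$. Two such observations form, with $\omega$, a triple on which $h_S=1$. Hence $c(\omega)^2=0$ for almost every $\omega\notin B$. Next let $c'(\omega)$ be the probability that an observation lies in $B$ and is discordant with $\omega$. Two such observations form, with $\omega$, a triple on which $h_S=0$. Hence $c'(\omega)^2=0$ for almost every $\omega\in B$. These two facts say that the population is polarized.
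\end{IEEEproof}

\begin{Rmk}\label{rmk:dual}
By (\ref{eq:example}), the bounds (\ref{eq:SR})--(\ref{eq:KTa}) are attained at every value of the population coefficient. In particular,
\[
\Lambda_S(0)=9(2^{1/3}-1),\quad \max\Lambda_S=\frac{3125}{1296},\qquad
\Lambda_K(0)=4(\sqrt2-1),\quad \max\Lambda_K=\frac{27}{16}.
\]
The maxima occur at $|\rho_S|=17/108$ and $|\tau|=1/8$, that is, at $x=5/6$ and $x=3/4$. Thus zero correlation is a local minimum of the sharp bounds, although it maximizes the classical ones. Mean--variance bounds on $\mean(Z_1+Z_2+Z_3-t)^+$ for i.i.d.\ summands, of the type considered in~\cite{lp}, correspond by duality to the least concave majorant of $\sqrt{\Lambda_S}$. They bear on the overall maximum, but cannot give (\ref{eq:SRa}) for $|\rho_S|<17/108$.
\end{Rmk}

\subsection{The Contaminated Normal Model}

\begin{Thm}\label{thm:cn}
Fix $n\ge3$. In (\ref{eq:cn}), let $\rho\to1$, $\rho'\to-1$ and $\lambda_X,\lambda_Y\to\infty$. Then the joint law of $(r_S,\tilde r_S,r_K)$, together with $\sigma_S^2$ and $\sigma_K^2$, converges to its counterpart under $P_{1-\epsilon}$, uniformly in $\epsilon$.

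Consequently, for each prescribed $\rho_S\in(-1,1)$, the suprema of $\var(\tilde r_S)$ and $\sigma_S^2$ over contaminated normal populations equal their maxima over all populations. The same holds for $\var(r_K)$ and $\sigma_K^2$ at each prescribed $\tau\in(-1,1)$.
\end{Thm}
\begin{IEEEproof}
Condition on the mixture components from which two observations are drawn. Their difference is then centered normal, with correlation
\[
\varrho=\rho,\qquad
\varrho=\frac{\rho+\lambda_X\lambda_Y\rho'}{\sqrt{(1+\lambda_X^2)(1+\lambda_Y^2)}},\qquad\text{or}\qquad
\varrho=\rho',
\]
according as neither, one or both are contaminants (cf.~\cite[Appendix D]{xu}). These correlations tend to $1$, $-1$ and $-1$. By Sheppard's formula, the probability of concordance is $\frac12+\frac1\pi\sin^{-1}\varrho$. So, with probability tending to one uniformly in $\epsilon$, the concordant pairs in the sample are exactly the pairs with no contaminant. This is the pattern produced by $P_{1-\epsilon}$.

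The three statistics are functions of the concordance pattern. The asymptotic variances are covariances of bounded functions of the pattern of five observations. The convergence follows.

Finally, $\rho_S$ is continuous in $\epsilon$ and converges uniformly to $2(1-\epsilon)^3-1$. Given $\xi\in[0,1)$, the intermediate value theorem therefore lets us keep $\rho_S=\xi$ while $1-\epsilon\to x_3(\xi)$. The variances then tend to the bounds of Theorem~\ref{thm:rank}. Negative values follow by taking mirror images, and KT is treated in the same way.
\end{IEEEproof}

\section{Consequences for Estimation and Testing}\label{sec:inf}

\subsection{Minimax Risks}

\begin{Thm}\label{thm:minimax}
Let $T_n$ range over all estimators based on $n$ observations, whether or not they depend only on ranks, and let $P$ range over all populations with continuous margins. Then
\[
\lim_{n\to\infty}n\inf_{T_n}\sup_P\mean(T_n-\rho_S)^2=\frac{3125}{1296},\qquad
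\lim_{n\to\infty}n\inf_{T_n}\sup_P\mean(T_n-\tau)^2=\frac{27}{16}.
\]
\end{Thm}
\begin{IEEEproof}
The unbiased estimators $\tilde r_S$ and $r_K$ give the upper bounds, by (\ref{eq:SR}), (\ref{eq:KT}) and Remark~\ref{rmk:dual}. For the lower bounds, restrict $P$ to the family (\ref{eq:example}). It is a Bernoulli experiment with Fisher information $1/[x(1-x)]$. By the local asymptotic minimax theorem~\cite[Theorem 8.11]{vdv}, the lower limit of $n$ times the maximal risk for estimating $2x^m-1$ is at least $(2mx^{m-1})^2x(1-x)$, for every $x\in(0,1)$. Take $(m,x)=(3,\frac56)$ and $(m,x)=(2,\frac34)$.
\end{IEEEproof}

\subsection{Confidence Sets and Levels of the Usual Tests}

Fix $\delta\in(0,1)$. Let $\Phi$ be the standard normal distribution function, and put $c_\delta\define\Phi^{-1}(1-\delta/2)$. Under independence, $\sigma_S^2=1$ and $\sigma_K^2=4/9$. The usual large-sample tests accordingly reject when $\sqrt n|r_S|>c_\delta$, or when $\frac32\sqrt n|r_K|>c_\delta$.

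\begin{Thm}\label{thm:tests}
For each fixed population with continuous margins, the set
\begin{equation}\label{eq:ci}
\left\{\xi\in[-1,1]:\ n(r_S-\xi)^2\le c_\delta^2\Lambda_S(\xi)\right\}
\end{equation}
covers $\rho_S$ with limiting probability at least $1-\delta$. This fails for some population if $\Lambda_S$ is decreased at any point of $(-1,1)$. The same statements hold for $r_K$, $\tau$ and $\Lambda_K$.

Over populations with $\rho_S=0$, and over populations with $\tau=0$, the largest limiting rejection probabilities of the usual SR and KT tests are, respectively,
\begin{equation}\label{eq:levels}
2\Phi\left(-\frac{c_\delta}{3\sqrt{2^{1/3}-1}}\right)\qquad\text{and}\qquad
2\Phi\left(-\frac{c_\delta}{3\sqrt{2^{1/2}-1}}\right).
\end{equation}
\end{Thm}
\begin{IEEEproof}
If $|\rho_S|=1$, then $h_S$ is constant, the population or its mirror image is polarized with weight $1$, and $r_S=\rho_S$ almost surely. Otherwise the limiting probability that (\ref{eq:ci}) misses $\rho_S$ is $2\Phi(-c_\delta\sqrt{\Lambda_S(\rho_S)}/\sigma_S)$, read as zero if $\sigma_S=0$. When $\rho_S=0$, the limiting rejection probability of the SR test is $2\Phi(-c_\delta/\sigma_S)$. All claims for SR now follow from (\ref{eq:SRa}) and its case of equality. The argument for KT uses (\ref{eq:KTa}) in the same way.
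\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Table~\ref{tab:values} evaluates the closed forms of Theorem~\ref{thm:rank}. It also lists the classical bounds, and the contamination fractions $\epsilon=1-x$ at which the limit in Theorem~\ref{thm:cn} attains the sharp ones. The overall worst fractions are $1/6$ for SR and $1/4$ for KT. For $\delta=0.05$, the levels in (\ref{eq:levels}) are $0.200$ and $0.310$.

\begin{table}[h]
\centering
\caption{Maximal asymptotic variances when the population coefficient is $\pm\xi$}
\label{tab:values}
\begin{tabular}{c|ccc|ccc}
\hline
&\multicolumn{3}{c|}{SR}&\multicolumn{3}{c}{KT}\\
$\xi$&$\Lambda_S(\xi)$&$3(1-\xi^2)$&$\epsilon$&$\Lambda_K(\xi)$&$2(1-\xi^2)$&$\epsilon$\\
\hline
0.0&2.339&3.00&0.206&1.657&2.00&0.293\\
0.2&2.406&2.88&0.157&1.676&1.92&0.225\\
0.4&2.227&2.52&0.112&1.531&1.68&0.163\\
0.6&1.779&1.92&0.072&1.209&1.28&0.106\\
0.8&1.042&1.08&0.035&0.701&0.72&0.051\\
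\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:con}

For i.i.d.\ samples with continuous margins, the three opening questions have the following answers.
\begin{enumerate}
\item The largest variances are given by (\ref{eq:SR})--(\ref{eq:KTa}). They yield the asymptotic confidence set (\ref{eq:ci}), which requires only the reported coefficient and the sample size.
\item The worst populations have a perfectly monotone core, together with outliers that oppose every other observation. They include limits of the contaminated normal model. For the variance at a given population coefficient, that model therefore captures the full worst case.
\item KT has the smaller worst-case variance, and the ratio of the two minimax risks tends to about $1.43$. Relative to the variance under independence, however, KT suffers more. At zero population coefficient its asymptotic variance can be inflated by a factor of $3.73$, against $2.34$ for SR.
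\end{enumerate}

Two questions remain open here. For the ordinary coefficient $r_S$, our bound holds at every $n\ge3$ but is shown to be sharp only to first order in $1/n$. We also conjecture that the case $j=1$ of (\ref{eq:zeta}) holds for every degree $m$, but we have proved it only for $m\le3$.

\appendices

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Identify an $m$-uniform hypergraph on $\{1,\dots,N\}$ with the indicator of the corresponding symmetric union of grid cells in $(0,1)^m$. For this kernel, $\theta$ is proportional to the number of edges. Also $\mean(h_j^2)$ is proportional to $\sum_{|S|=j}d(S)^2$, where $d(S)$ is the number of edges containing $S$.

Given any kernel, draw $W_1,\dots,W_N$. Include each $m$-set as an edge, conditionally independently, with probability equal to the corresponding value of $h$. The values of $\theta$ and $\mean(h_j^2)$ for this hypergraph converge in probability to those of the kernel, since their biases and variances are $O(1/N)$. As $V$ is continuous, the supremum of the excess is approached by hypergraphs with $N\to\infty$.

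For $i<k$, the \emph{shift} from $k$ to $i$ replaces $k$ by $i$ in each edge that contains $k$ but not $i$, unless the result is already an edge. It preserves the number of edges. It also preserves $d(S)$ when $S$ contains both or neither of $i$ and $k$. The remaining $j$-sets come in pairs $T\cup\{i\}$ and $T\cup\{k\}$. The sum of their two degrees is preserved, and the new degree of $T\cup\{i\}$ is at least as large as both old degrees. Thus a shift does not decrease $\sum d(S)^2$.

Each effective shift lowers the total of the labels in all edges, so after finitely many shifts the hypergraph is invariant under all of them. Any set of $m$ distinct vertices lying coordinatewise below an edge is then an edge. Passing to the down-closure in $(0,1)^m$ therefore adds only cells with a repeated index, whose total volume is $O(1/N)$. Hence the supremum is approached by down-set kernels.

The boundary of a down-set meets $O(N^{m-1})$ cells of the $N$-grid, uniformly over down-sets. The indicators of down-sets are thus totally bounded in $L^1$. A maximizing sequence has a subsequence that converges almost everywhere, and the upper limit of the sets along this subsequence is a symmetric down-set. The excess is continuous in $L^1$, so this down-set attains the supremum.

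\section{Proof of Lemma~\ref{lem:euler}}\label{app:euler}

Let $\varphi$ be bounded with $\mean\varphi=0$. Let $k=c(h^\circ-h)$, where $c\ge0$ and $h^\circ$ is symmetric with values in $[0,1]$. For small $\varepsilon>0$, the pair $((1+\varepsilon\varphi)P,\,h+\varepsilon k)$ is a kernel, whose $\theta$ and $\zeta_j$ are polynomials in $\varepsilon$. Their derivatives $\dot\theta$ and $\dot\zeta_j$ at zero are linear in $(\varphi,k)$, and the admissible directions $(\varphi,k)$ form a convex cone. We have
\[
\dot\theta=m\mean(\varphi h_1)+\mean k.
\]

Since $V$ is locally Lipschitz, extremality gives $\dot\zeta_j\le0$ whenever $\dot\theta=0$. Both signs of $\dot\theta$ occur, for instance with $\varphi=0$ and $h^\circ\equiv1$ or $h^\circ\equiv0$. Combining two directions of opposite sign shows that every ratio $\dot\zeta_j/\dot\theta$ with $\dot\theta>0$ is at most every such ratio with $\dot\theta<0$. Hence there is a real $\lambda$ such that
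\begin{equation}\label{eq:mult}
\dot\zeta_j\le\lambda\dot\theta
\end{equation}
in all admissible directions.

For $j=1$, differentiation gives
\[
\dot\zeta_1=\mean\left\{\varphi\,[Z^2+2(m-1)e]\right\}+\frac2m\mean\Big[k\sum_{i=1}^mZ(W_i)\Big].
\]
Put $t=m\lambda/2$. In (\ref{eq:mult}), take $\varphi=0$ and let $h^\circ$ be the indicator of $\{\sum_iZ(\omega_i)>t\}$. This gives the threshold property. Taking $k=0$ and both signs of $\varphi$ shows that $Z^2+2(m-1)e-2tZ$ is constant. Since $\mean e=\mean Z^2=\zeta_1$, the constant is $(2m-1)\zeta_1$.

For $(m,j)=(3,2)$, let $G(\omega)$ be the sum of the two expectations in (\ref{eq:euler2}). From $\mean(h_2^2)=\mean[h(W_1,W_2,W_3)h(W_1,W_2,W_4)]$ we get
\[
\dot\zeta_2+2\theta\dot\theta=2\mean(\varphi G)+\frac23\mean\Big[k\sum_{i<l}h_2(W_i,W_l)\Big].
\]
Put $t=3(\lambda+2\theta)/2$. The same two choices of direction give the threshold property and show that $G-th_1$ is constant. Its mean is $K$.

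For $1-h$, inequality (\ref{eq:mult}) holds with $-\lambda$ in place of $\lambda$. This gives the stated changes of $t$.

\section{Proof of Lemma~\ref{lem:gap} for $j=1$}\label{app:first}

\subsection{Conditions at the Two Extremes}

Write $\zeta=\zeta_1$, and assume $\zeta>0$. Let $-a$ and $b$ be the essential infimum and supremum of $Z$. Then $0<a\le\theta$ and $0<b\le\tb$. From $\mean[(Z+a)(b-Z)]\ge0$ we have $\zeta\le ab$.

Since $h_1>0$, the threshold property gives $Z(\omega)+(m-1)b\ge t$ for almost every $\omega$. The condition $h_1<1$ gives the opposite bound in the same way, so
\begin{equation}\label{eq:trange}
b-(m-1)a\le t\le(m-1)b-a.
\end{equation}
By (\ref{eq:euler1}), $e$ is a quadratic function of $Z$. Denote its values at $-a$ and $b$ by $e_0$ and $e_1$:
\begin{equation}\label{eq:ends}
2(m-1)e_0=(2m-1)\zeta-2ta-a^2,\qquad 2(m-1)e_1=(2m-1)\zeta+2tb-b^2.
\end{equation}
The definition of $e$ gives $e\le bh_1$. Letting $Z\to-a$, we obtain
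\begin{equation}\label{eq:e1}
e_0\le(\theta-a)b.
\end{equation}
Together, (\ref{eq:trange})--(\ref{eq:e1}) yield the first of the following inequalities. The second is its version for $1-h$:
\begin{equation}\label{eq:irr}
(2m-1)\zeta+a^2\le2(m-1)\theta b,\qquad (2m-1)\zeta+b^2\le2(m-1)\tb a.
\end{equation}

For $m=2$ it follows that $4\theta\tb ab\ge(3\zeta+a^2)(3\zeta+b^2)\ge12\zeta ab$. This is the claim.

From now on let $m=3$. For $z_1,z_2\le b$,
\[
z_1+z_2\le b+\frac{z_1^+z_2^+}b.
\]
This is clear if one of the two numbers is negative, and otherwise it says $(b-z_1)(b-z_2)\ge0$. Since $\mean Z^+=\frac12\mean|Z|\le\frac12\sqrt\zeta$, we get $2e\le bh_1+\zeta/(4b)$. Applying this to $h$ and to $1-h$ gives
\begin{equation}\label{eq:e2}
2e_0\le(\theta-a)b+\frac\zeta{4b},\qquad 2e_1\le(\tb-b)a+\frac\zeta{4a}.
\end{equation}
Eliminating $t$ from (\ref{eq:ends}) gives
\begin{equation}\label{eq:ident}
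5\zeta=ab+4(\eta e_0+\bar\eta e_1),\qquad \eta\define\frac b{a+b},\quad\bar\eta\define1-\eta.
\end{equation}

\subsection{Reduction to Inequalities Linear in $\eta$}

Put $z\define0.259$, and suppose for a contradiction that $\zeta\ge z\theta\tb$. Let $s\define a/\theta$ and $r\define b/\tb$, both in $(0,1]$. Replacing $h$ by $1-h$ if necessary, assume that $d\define s-r\ge0$. We have
\[
sr\ge z,\qquad \frac1{a+b}=\frac{\theta+\tb}{a+b}=\frac\eta r+\frac{\bar\eta}s.
\]
Dividing the first inequality in (\ref{eq:irr}) by $\theta\tb$ gives
\begin{equation}\label{eq:eta}
\eta(4r-5z)\ge\bar\eta\,sr>0.
\end{equation}

Fix $\gamma\in[0,1]$. In (\ref{eq:ident}), bound $e_1$ by (\ref{eq:e2}). Bound $e_0$ by the convex combination of (\ref{eq:e1}), with weight $\gamma$, and (\ref{eq:e2}), with weight $1-\gamma$. After division by $\theta\tb$ this gives
\[
\left(5-\frac{1-\gamma/2}{a+b}\right)\frac\zeta{\theta\tb}\le sr+2(1+\gamma)\eta(1-s)r+2\bar\eta(1-r)s.
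\]
The right side is nonnegative. The inequality therefore remains true with $z$ in place of $\zeta/(\theta\tb)$, whatever the sign of the bracket. Rearranging,
\begin{equation}\label{eq:lin}
\eta F_0(\gamma)+\bar\eta F_1(\gamma)\ge0,\qquad 0\le\gamma\le1,
\end{equation}
where, with $\psi(u)\define2u-u^2+z/u-5z$,
\begin{align*}
F_0(\gamma)&\define\psi(r)-rd+\gamma\left[2r(1-s)-\frac z{2r}\right],\\
F_1(\gamma)&\define\psi(s)+sd-\frac{\gamma z}{2s}.
\end{align*}
We shall use the identity
\begin{equation}\label{eq:psi}
\psi(u)=-\frac{(u-0.8)^2(u-0.4)}u-0.003\left(5-\frac1u\right).
\end{equation}
It shows that $\psi<0$ on $[0.4,1]$.

Set $\gamma_*\define2s^2d/z$. As $s\ge\sqrt z>0.5$, we have $F_1(\gamma_*)=\psi(s)<0$. We claim that also
\begin{equation}\label{eq:F0}
F_0(\gamma)<0,\qquad 0\le\gamma\le\gamma_*.
\end{equation}
Since $F_0$ is affine, only the endpoints need checking. Using $4s^2(1-s)\le16/27<2.29z$ and $s^2/r\ge r+2d$, we find
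\[
F_0(0)=\psi(r)-rd,\qquad F_0(\gamma_*)\le\psi(r)+d(0.29r-2d).
\]

If $r\ge0.4$, then $F_0(0)<0$. Maximizing over $d$ and using (\ref{eq:psi}),
\[
F_0(\gamma_*)\le0.011r^2+\frac{0.003}r-0.015.
\]
The right side is convex, and it is negative at $r=0.4$ and $r=1$.

If $r<0.4$, then $r>0.32$ by (\ref{eq:eta}), and $d\ge z/r-r>0.24$. Thus $rd>0.07$ and $d(2d-0.29r)>0.08$, whereas $\psi(r)<0.48^2\cdot0.08/0.32<0.06$. This proves (\ref{eq:F0}).

\subsection{The Contradiction}

If $\gamma_*\le1$, then (\ref{eq:lin}) fails at $\gamma=\gamma_*$. So let $\gamma_*>1$. Then $s^3-zs\ge s^2d>z/2$. The function $s^3-zs$ is increasing on $[0.5,1]$ and is less than $0.124<z/2$ at $s=2/3$. Hence $s>2/3$.

By (\ref{eq:F0}), $F_0(1)<0$. Inequalities (\ref{eq:eta}) and (\ref{eq:lin}) therefore imply
\[
0\le srF_0(1)+(4r-5z)F_1(1)=-3(sr)^2+2srJ-\frac{19zs}2-\frac{5z^2}{2s}+25z^2,
\]
where $J\define4-10z/s+z/s^2$. The first two terms on the right add up to at most $J^2/3$. Multiplying by $3s^4$, we obtain
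\begin{equation}\label{eq:quintic}
0\le(4s^2-10zs+z)^2-28.5zs^5+75z^2s^4-7.5z^2s^3.
\end{equation}
With $s=1-y$ and $0\le y\le1/3$, the right side is exactly
\[
-0.0679715+0.2339425y-2.5177725y^2+10.9138075y^3-15.876425y^4+7.3815y^5.
\]
Since $7.3815y^5\le2.5y^4$, this is at most
\[
-0.067+0.24y-y^2\left[2.5-(10.92y-13.3y^2)\right].
\]
For all real $y$ we have $10.92y-13.3y^2<2.25$ and $0.24y-0.25y^2\le0.0576$. The right side of (\ref{eq:quintic}) is thus at most $-0.067+0.0576<0$. This contradiction proves that $\zeta<0.259\,\theta\tb$.

\section{Proof of Lemma~\ref{lem:gap} for $j=2$}\label{app:second}

Let $h$ be the indicator of the symmetric down-set $A$. Take $t$ and $K$ from Lemma~\ref{lem:euler}, and put $\nu\define t-1$. The definition of $K$ can be written as
\begin{equation}\label{eq:z2}
2\zeta_2=\theta\tb+K+\theta(\nu-\theta).
\end{equation}

\subsection{The Smallest Section}

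The sections $\{(v,w):(u,v,w)\in A\}$ decrease as $u$ increases. Let $L$ be their intersection and $\alpha$ its area. Let $\mu$ be the supremum of the first coordinate over $L$. If $L$ is empty, put $\mu=0$ and read $\alpha/\mu$ as $0$. The set $L$ is symmetric and contained in $(0,\mu]^2$, so $\alpha\le\mu^2$. We claim that
\begin{equation}\label{eq:three}
\theta\ge\alpha(3-2\mu),\qquad 2\mu\le1+\nu,\qquad K\le\alpha\left(\frac\mu2+\frac\alpha{2\mu}-\nu\right).
\end{equation}

For the first inequality, note that $A$ contains $L\times(0,1)$ and the two other coordinate permutations of $L\times(\mu,1)$. These three sets are disjoint.

For the second, let $(v,w)\in L$. By symmetry and the down-set property, $h_2(u,y)\ge v$ for all $u<w$ and all $y$. Since $h_1<1$ almost everywhere, the points outside $A$ with first coordinate below $w$ have positive volume. The threshold property at these points gives $t\ge2v$. Taking the supremum over $v$ proves the claim. If $L$ is empty, the claim is $t\ge0$, which follows from the threshold property because $\theta<1$.

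For the third, the second expectation in (\ref{eq:euler2}) is at most $h_1(u)$. Hence, for almost every $u$,
\[
K\le\int_0^1h_2(u,v)^2\,dv-\nu h_1(u).
\]
Letting $u\to1$ gives $K\le\int\ell(v)^2dv-\nu\alpha$, where $\ell(v)$ is the length of the section of $L$ at $v$. Apply Hoeffding's inequality in (\ref{eq:hoeff}) to the indicator of $L$, regarded as a kernel of degree two on $(0,\mu)$ with mean $\alpha/\mu^2$. It gives $\int\ell^2\le(\alpha\mu+\alpha^2/\mu)/2$, which completes the proof of (\ref{eq:three}). In particular, $K\le\alpha(\mu-\nu)$.

\subsection{Comparison with the Complement}

Reflect the complement of $A$ by $u\mapsto1-u$ in each coordinate. The result is again an irreducible extremal down-set kernel; mark its quantities by a bar. Lemma~\ref{lem:euler} and (\ref{eq:z2}) give
\[
\bar\nu=1-\nu,\qquad \bar K=K+\nu-\theta,\qquad 2\zeta_2=\theta\tb+\tb K+\theta\bar K.
\]

We also have $\mu+\bar\mu\le1$. Otherwise choose $v$ with $1-\bar\mu<v<\mu$. Since $v<\mu$, there is a $w$ such that $(u,v,w)\in A$ for every $u$. Since $v>1-\bar\mu$, there is a $u$ such that $(u,v,w)\notin A$ for every $w$. These two statements are incompatible.

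It follows that $(\mu-\nu)+(\bar\mu-\bar\nu)\le0$, so at least one of $K$ and $\bar K$ is nonpositive. By symmetry we may assume $\bar K\le0$.

\subsection{The Contradiction}

Suppose that $\zeta_2>\frac7{12}\theta\tb$. Then $\tb K+\theta\bar K>\theta\tb/6$. Hence $K>\theta/6$ and $\nu\le\theta-K<5\theta/6$. In particular $\alpha>0$. By (\ref{eq:z2}),
\[
K>\theta\left(\frac16+\frac{5\theta}6-\nu\right).
\]
Combining this with the first and third inequalities in (\ref{eq:three}), and using $3-2\mu\ge1$, we get
\[
\frac\mu2+\frac\alpha{2\mu}-\nu>(3-2\mu)\left(\frac16+\frac{5\theta}6-\nu\right)\ge\frac{3-2\mu}6+\frac{5\theta}6-\nu.
\]
That is,
\begin{equation}\label{eq:last}
5\mu+\frac{3\alpha}\mu>3+5\theta.
\end{equation}

If $\mu\ge\frac12$, then $\mu(3-2\mu)\ge1$, so $\alpha/\mu\le\theta$. The second inequality in (\ref{eq:three}) gives $5\mu<\frac52+\frac{25}{12}\theta$. The left side of (\ref{eq:last}) is then less than $\frac52+\frac{61}{12}\theta<3+5\theta$.

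If $\mu<\frac12$, then $\alpha\le\theta/2$, so $3\alpha/\mu\le3\sqrt\alpha\le3\sqrt{\theta/2}\le\frac12+\frac94\theta$. The left side of (\ref{eq:last}) is then less than $3+\frac94\theta$.

Both cases contradict (\ref{eq:last}). Hence $\zeta_2\le\frac7{12}\theta\tb$.

\begin{thebibliography}{99}
\bibitem{xu} W. Xu, Y. Hou, Y. S. Hung, and Y. Zou, ``Comparison of Spearman's rho and Kendall's tau in normal and contaminated normal models,'' arXiv:1011.2009, 2010.
\bibitem{mp} R. Molzon and I. Pinelis, ``Monotonicity properties of the asymptotic relative efficiency between common correlation statistics in the bivariate normal model,'' arXiv:0907.5448, 2009.
\bibitem{dk} H. E. Daniels and M. G. Kendall, ``The significance of rank correlations where parental correlation exists,'' \emph{Biometrika}, vol. 34, pp. 197--208, 1947.
\bibitem{kg} M. Kendall and J. D. Gibbons, \emph{Rank Correlation Methods}, 5th ed. London: Edward Arnold, 1990.
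\bibitem{hoeffding} W. Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, vol. 19, pp. 293--325, 1948.
\bibitem{kh} T. Koike and M. Hofert, ``Comparison of correlation-based measures of concordance in terms of asymptotic variance,'' arXiv:2006.13975, 2020.
\bibitem{ak} R. Ahlswede and G. O. H. Katona, ``Graphs with maximal number of adjacent pairs of edges,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol. 32, pp. 97--120, 1978.
\bibitem{harper} L. H. Harper, ``On a problem of Kleitman and West,'' \emph{Discrete Math.}, vol. 93, pp. 169--182, 1991.
\bibitem{bey} C. Bey, ``An upper bound on the sum of squares of degrees in a hypergraph,'' \emph{Discrete Math.}, vol. 269, pp. 259--263, 2003.
\bibitem{glm} V. Gruslys, S. Letzter, and N. Morrison, ``Hypergraph Lagrangians I: The Frankl--F\"uredi conjecture is false,'' \emph{Adv. Math.}, vol. 365, 2020.
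\bibitem{lp} Z. Li and A. Prokhorov, ``Improved semi-parametric bounds for tail probability and expected loss: Theory and applications,'' preprint, 2024.
\bibitem{frankl} P. Frankl, ``The shifting technique in extremal set theory,'' in \emph{Surveys in Combinatorics 1987}. Cambridge: Cambridge Univ. Press, 1987, pp. 81--110.
\bibitem{razborov} A. A. Razborov, ``Flag algebras,'' \emph{J. Symbolic Logic}, vol. 72, pp. 1239--1282, 2007.
\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge: Cambridge Univ. Press, 1998.
\end{thebibliography}

\end{document}
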